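\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\In}{\mathit{In}}
\newcommand{\role}{\mathit{role}}
\newcommand{\free}{\mathit{free}}

\begin{document}

\title{Concepts That Outlive Their Neurons:\\
Spiking Neural Networks with Continual Neuron Replacement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how a Spiking Neural Network can keep a learned concept hierarchy when every one of its neurons eventually fails. A failed neuron is replaced by a blank one, and the weights of all its edges are lost. We assume that failures are independent of the network's state, that neurons share a clock, and that a new edge is not told which neuron it comes from.

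Suppose that each neuron survives each time step independently with probability $p=1-q$. For $1/N\le q\le 1/2$, we show that $N$ neurons can carry $N^{\alpha\pm o(1)}/q$ bits, and no more, past the failure of all the original neurons, where $\alpha=1/(1+\log_2(1/p))$. For fixed $q$ and a fixed number of children per concept, $n^{\log_2(1/p)\pm o(1)}$ neurons per concept are necessary and sufficient to keep recognizing hierarchies with $n$ leaves. If instead neurons have a common lifespan, there is a sharp threshold at $\log_2 n$ steps, where the required size drops from $2^{n^{\Omega(1)}}$ to nearly linear. The impossibility results allow arbitrary neuron dynamics and arbitrary local learning rules. The matching algorithms use replay and pruning, and recognize with polylogarithmic delay.

When $q\le 1/\log_2 n$, we show that $O(\log(nT))$ neurons per concept suffice to learn a hierarchy and keep it for $T$ steps. Recognition then takes one step per level, between pauses for repair. Feed-forward networks cannot achieve this.
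\end{abstract}

\section{Introduction}

Our subject is how a layered, brain-like network can hold structured concepts for longer than its components last.

Lynch and Mallmann-Trenn~\cite{LM21} represented a concept hierarchy in a Spiking Neural Network (SNN) using one neuron per concept. Lynch~\cite{L24} gave each concept $m$ representing neurons, or $reps$, so that its memory would survive failures. Her results cover one round of random failures at the start of the execution. Among the questions she left open are on-line failures, failures during learning, and a mapping from failure-prone networks to failure-free ones. She later gave such mappings for initial failures~\cite{L24b,L24c}.

If failures continue, redundancy alone only postpones forgetting, since all $m$ $reps$ of a concept are soon gone. The network must recruit new neurons and teach them what the old ones knew. No outside teacher is available, and the neurons that carry out the repair also fail. In this paper we determine how much can be remembered under these conditions, and how many neurons it takes.

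In our model a failed neuron is replaced by a blank one, and all of its edges are reset. New edges may be random, as in the assembly calculus~\cite{PVMM20}, but they do not know the identity of their source. Neurons share a clock, and failures do not depend on the network's state. Let $q=1-p$ be the failure probability per neuron per step, let $\log$ mean $\log_2$, and put
\[
\alpha=\frac{1}{1+\log(1/p)}.
\]
We prove four results. In the last three, hierarchies have $n$ leaves and a fixed number $k$ of children per concept.

\begin{enumerate}
\item \emph{Capacity.} For $1/N\le q\le 1/2$, the number of bits that $N$ neurons can hold after all the original neurons have failed is $N^{\alpha\pm o(1)}/q$ (Theorems~\ref{thm:lower} and~\ref{thm:capacity}).
\item \emph{Neurons per concept.} For fixed $q$, continued recognition takes $n^{\log(1/p)\pm o(1)}$ neurons per concept (Corollary~\ref{cor:lower} and Theorem~\ref{thm:optimal}). This is the reciprocal of the probability that a neuron lives for $\log n$ steps.
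\item \emph{A critical lifespan.} Suppose that neurons are replaced in rotation, each after $\tau$ steps, and fix $\eta>0$. If $\tau\le(1-\eta)\log n$, then $2^{\Omega(n^\eta)}$ neurons are necessary. If $\tau\ge(1+\eta)\log n$, then $n^{1+o(1)}$ suffice (Theorems~\ref{thm:lower} and~\ref{thm:optimal}).
\item \emph{Slow turnover.} If $q\le1/\log n$, then $O(\log(nT/\delta))$ neurons per concept suffice to learn a hierarchy and keep it until time $T$, with error probability $\delta$. Recognition takes one step per level, between pauses for repair (Theorems~\ref{thm:realtime} and~\ref{thm:learning}). Thus the lifetime of the memory is exponential in the number of $reps$. In a feed-forward network of given depth it is only logarithmic (Theorem~\ref{thm:ff}).
\end{enumerate}

The impossibility results place no limit on the memory or computing power of a neuron. The algorithms use a constant number of bits per edge and a logarithmic number per neuron. In the first three results they work for any time span whose logarithm is subpolynomial, and the recognition delay is polylogarithmic. The algorithms apply beyond hierarchies: they implement, step for step, any failure-free bounded-degree network of the kind defined in Section~\ref{sec:abstract}.

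One idea underlies both directions. A new neuron can tell older neurons apart only by their spikes. So, to pass on a piece of a large structure, a neuron must live long enough to say which piece it holds, and this takes about $\log n$ steps. The lower bound shows that interaction and random wiring do not avoid this cost. The algorithm overlaps successive generations of neurons so that the cost is paid only once per lifetime.

Work on reliable computation, from von Neumann~\cite{vN56} and G\'acs~\cite{Gacs86} to the recent adversarial results of Anshu et al.~\cite{ABGNV26}, lets faults corrupt values while the wiring stays intact. El Mhamdi and Guerraoui~\cite{EG17} bound the effect of neuron failures on a network that does not relearn. Here the wiring itself is lost and must be rebuilt.

The question of how memory survives turnover goes back at least to Crick~\cite{Crick84}. The idea that reactivation and local plasticity can maintain changing representations appears in~\cite{FvR19,KGKM21,RO22}, where it is studied largely by simulation. Handing state from old replicas to new ones is familiar from reconfigurable storage~\cite{GLS10}.

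Our lower bound draws on three known ideas: cut-set bounds for storage repair~\cite{DGWWR10}, symmetry in anonymous networks~\cite{Angluin80}, and counting multisets of strings, as in DNA storage~\cite{SH21}. Our algorithms use superimposed codes~\cite{KS64} and Bene\v{s} networks~\cite{Benes65}. We know of no earlier matching bounds for neural memory under continual replacement.

\paragraph{Roadmap:}
Sections~\ref{sec:concepts}--\ref{sec:problems} contain the models and problem definitions. Section~\ref{sec:lower} proves the impossibility results. Section~\ref{sec:repair} presents a general repair algorithm, and Section~\ref{sec:upper} derives the matching bounds from it. Section~\ref{sec:learning} treats learning, and Section~\ref{sec:conclusions} concludes. The appendix states the standard facts that we use.

\section{Concept Model}
\label{sec:concepts}

\subsection{Concept hierarchies and support}

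We follow~\cite{LM21,L24}. Fix integers $k\ge2$ and $\ell_{max}\ge1$, and let $n=k^{\ell_{max}+1}$. For $0\le\ell\le\ell_{max}$, fix a set $C_\ell$ of $n/k^\ell$ \emph{level $\ell$ concepts}. There are fewer than $2n$ concepts in all. A \emph{concept hierarchy} assigns to each $c\in C_\ell$, $\ell\ge1$, a set $children(c)$ of $k$ concepts in $C_{\ell-1}$, with different concepts receiving disjoint sets. We write $leaves(c)$ for the level $0$ descendants of $c$.

\begin{definition}[\textbf{Supported}]
Let $B\subseteq C_0$ and $r\in(0,1]$. A level $0$ concept belongs to $supp_r(B)$ if it is in $B$. A higher-level concept belongs to $supp_r(B)$ if at least $rk$ of its children do.
\end{definition}

\subsection{Abstract networks}
\label{sec:abstract}

An \emph{abstract network} has a finite set of \emph{nodes}, some of which are \emph{inputs}, and a parameter $r\in(0,1]$. Each node $x$ has a set $\In(x)$ of in-neighbors, which is empty for inputs. Cycles are allowed. Given sets $B_0,B_1,\ldots$ of inputs, the sets of firing nodes are $S_0=B_0$ and
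\[
S_{i+1}=B_{i+1}\cup\{x:\ \In(x)\neq\emptyset,\ |\In(x)\cap S_i|\ge r\,|\In(x)|\}.
\]

A hierarchy gives an abstract network with $\In(c)=children(c)$. In it, a level $\ell$ concept is in $S_{i+\ell}$ exactly if it is in $supp_r(B_i)$.

\section{Network Model}
\label{sec:networks}

\subsection{Preliminaries}

We use the following parameters:
\begin{itemize}
\item $N$, the number of \emph{positions}. Each position holds one neuron at each time.
\item $G$, the number of \emph{types}. Each position has a fixed type, such as its layer.
\item $q\in(0,1)$, the failure probability per step, with $p=1-q$ and $\alpha$ as above.
\end{itemize}
The matching bounds in the introduction are for $G=1$, which is all that our algorithms need. We allow larger $G$ so that the lower bounds also cover layered networks.

\subsection{Neuron and edge states}

Each neuron has a state, taken from a countable set. The state includes a \emph{firing} bit and, as in~\cite{L24}, a variable $rep$ that names a concept or node or is undefined. At any time, $reps(x)$ is the set of neurons with $rep=x$. Each ordered pair $(u,v)$ of neurons, including $u=v$, is an \emph{edge}, with a state from a countable set. A missing connection is an edge in an inert state. A \emph{configuration} lists all the neuron and edge states.

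\subsection{Network operation}

At each time the environment \emph{presents} a set of inputs, possibly empty. The step from time $t$ to $t+1$ has three parts.
\begin{enumerate}
\item Each neuron $v$ computes a new state. It may use its old state, its position, the time, the sets presented through time $t+1$, private coins, and the multiset of pairs
\[
(\text{state of }(u,v),\ \text{firing bit of }u),
\]
taken over all neurons $u$ at time $t$.
\item Each edge $(u,v)$ computes a new state from its old state, the time, the firing bit of $u$ at time $t$, and the position and the old and new states of $v$.
\item Some positions \emph{fail at time $t+1$} and receive new neurons. The state of a new neuron is drawn from a distribution that depends only on its position, the time, and the presented sets. Every edge into or out of it is drawn afresh, from a distribution that depends only on the time, the position of the target, and the \emph{type} of the source. All these draws are independent.
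\end{enumerate}
A \emph{design} consists of these rules and distributions. The design is fixed before the hierarchy is chosen. Everything that has been learned lies in the initial configuration, which may be random and is otherwise unrestricted.

The model includes threshold and integrate-and-fire neurons, Oja's rule, spike-timing-dependent plasticity, normalization of incoming weights, and random connectivity. Neurons communicate only by spikes. In particular, a Winner-Take-All mechanism must be built from neurons, which may themselves fail.

\subsection{Failure patterns}

A \emph{failure pattern} $F$ says which positions fail at which times $t\ge1$. It is independent of the initial configuration and of the network's random choices. We consider two cases.
\begin{itemize}
\item \emph{Random failures:} each position fails at each time independently, with probability $q$.
\item \emph{Lifespan $\tau$:} position $i\in\{1,\ldots,N\}$ fails at the times $t\equiv i\pmod\tau$.
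\end{itemize}

\section{Problem Definitions}
\label{sec:problems}

\begin{definition}[\textbf{Retention}]
A design \emph{retains $L$ bits until time $T$ with error $\delta$} if there are a decoder and, for each $\xi\in\{0,1\}^L$, an initial configuration, with the following property. If nothing is presented, then with probability at least $1-\delta$ the decoder recovers $\xi$ from the configuration at time $T$.
\end{definition}

For recognition, we prove lower bounds for a weak requirement and give algorithms for a strong one. Let $0<r_1\le r_2\le1$.

\begin{definition}[\textbf{Recognition}]
\label{def:recog}
A design \emph{$(r_1,r_2)$-recognizes hierarchies after time $T$} if there are a time $T'>T$ and, for each hierarchy, an initial configuration, such that the following holds for every $B\subseteq C_0$ and every concept $c$. Present nothing through time $T$, and present $B$ thereafter.
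\begin{enumerate}
\item If $c\in supp_{r_2}(B)$, then with probability at least $2/3$, some neuron in $reps(c)$ fires at time $T'$.
\item If $c\notin supp_{r_1}(B)$, then with probability at least $2/3$, no neuron in $reps(c)$ fires at time $T'$.
\end{enumerate}
\end{definition}

\begin{definition}[\textbf{Implementation}]
A design with a \emph{schedule} $t_0<t_1<\cdots$ \emph{implements} an abstract network \emph{until time $T$ with error $\delta$} if some initial configuration has the following property. Let $B_0,B_1,\ldots$ be arbitrary, with $B_i$ presented at time $t_i$. Then with probability at least $1-\delta$, at every time $t_i\le T$ and for every node $x$:
\begin{enumerate}
\item The set $reps(x)$ is nonempty.
\item If $x\in S_i$, all neurons in $reps(x)$ fire. Otherwise none of them fires.
\end{enumerate}
\end{definition}

Suppose that one design and schedule implement every hierarchy until time $t_{i+\ell_{max}}$ with error $1/3$. Then the design $(r,r)$-recognizes hierarchies after any time $T<t_i$.

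\section{Limits on What a Network Can Remember}
\label{sec:lower}

\subsection{The main theorem}

\begin{theorem}
\label{thm:lower}
Consider any design with $N$ positions and $G$ types, in one of the following two settings.
\begin{itemize}
\item Failures are random, $T\ge\ln(12N)/q$, and $\Gamma=G^{1-\alpha}N^{\alpha}\bigl(1/q+6\log(N+1)\bigr)$.
\item Neurons have lifespan $\tau$, $T\ge\tau$, and $\Gamma=G\,2^{\tau+1}\log(N+1)$.
\end{itemize}
If the design retains $L$ bits until time $T$ with error $1/3$, then $L\le50\Gamma$. If it $(r_1,r_2)$-recognizes hierarchies after time $T$, then $\lfloor n/(2k)\rfloor\le50\Gamma$.
\end{theorem}

\begin{corollary}
\label{cor:lower}
Fix $k$. Suppose that a design with $G\le(\log n)^{O(1)}$ types recognizes hierarchies after a time $T\ge\ln(12N)/q$, under random failures.
\begin{enumerate}
\item If $q$ is fixed, then $N\ge n^{1+\log(1/p)}/(\log n)^{O(1)}$.
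\item If $q\le1/2$ and $N\le n(\log n)^{O(1)}$, then $q=O(\log\log n/\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
In Part 1 we may assume $N\le n^{1/\alpha}$, and in Part 2 we may assume $q\ge1/\log n$. In both cases Theorem~\ref{thm:lower} gives $n\le N^\alpha(\log n)^{O(1)}$. This proves Part 1. For Part 2 it gives $(1-\alpha)\log n=O(\log\log n)$. Since $q\le\log(1/p)\le1$, we have $1-\alpha\ge q/2$, and the result follows.
\end{proof}

\subsection{The bottleneck lemma}

Call the neurons present at time $0$ \emph{originals}, and all later neurons \emph{recruits}. An original has \emph{lifetime} $j$ if it is present exactly at times $0,\ldots,j-1$. A \emph{group} consists of the originals with a given type $\gamma$ and lifetime $j$. Let $N_{\gamma,j}$ be its size, and define
\[
\Phi(F)=\sum_{\gamma,j}\min\bigl\{\,jN_{\gamma,j},\ 2^j\log(N+1)\,\bigr\}.
\]

\begin{lemma}
\label{lem:bottleneck}
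Fix a failure pattern $F$ and a time $T$ at which no original is present. Let the initial configuration depend on a random variable $\xi$, and present nothing. Then the mutual information between $\xi$ and the configuration at time $T$ is at most $\Phi(F)$.
\end{lemma}

We will show that the recruits learn only how many originals in each group produce each spike train. This needs care because the random edges give each original a distinguishing label, and the originals hear the recruits' responses to these labels.

\begin{proof}
We divide the randomness through time $T$ into three independent parts:
\begin{itemize}
\item $W$ consists of $\xi$, the initial configuration, the originals' coins, and the birth states of edges from recruits to originals.
\item $Z$ consists of the recruits' birth states and coins, and the birth states of edges between recruits.
\item $E=(E_u)$, where the \emph{label} $E_u$ lists the birth states of the edges from original $u$ to recruits.
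\end{itemize}
Originals in one group have the same type and coexist with the same recruits. So the labels are independent, and identically distributed within each group.

Let $y_u^t$ be the string of firing bits of original $u$ at the times before $t$ at which it is present. Let $V_t$ list, for each group, the multiset of pairs $(y_u^t,E_u)$. Let $K_t$ list, for each group, just the multiset of strings $y_u^t$. Then $V_{t+1}$ determines $V_t$ and $K_{t+1}$, and $K_{t+1}$ determines $K_t$. A \emph{$t$-class} is a maximal set of originals in one group that have the same string $y_u^t$.

\begin{claim}
\label{claim:functions}
The states through time $t$ of the recruits, and of the edges between them, are functions of $(Z,V_t)$. For each original $u$, the string $y_u^{t+1}$ is a function of $(W,Z,V_t)$.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim:functions}:}
We prove the first statement by induction on $t$. There are no recruits at time $0$. Consider an edge from an original $u$ to a recruit $v$. Its state at time $t$ is a function of $E_u$, $y_u^t$, and the states of $v$ through time $t$, and the function is the same for all $u$ in a group. So the multiset that $v$ reads at time $t$ is determined by $(Z,V_{t+1})$. This determines the states of recruits at time $t+1$, and hence those of the edges between them.

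The originals, and the edges into them, evolve as a function of $W$ and the recruits' firing bits. So the second statement follows from the first.
\emph{End of proof of Claim~\ref{claim:functions}.}

\begin{claim}
\label{claim:orbit}
Condition on $(W,Z,V_t)$, which fixes the $t$-classes. Then $E$ is uniformly distributed over one orbit of the permutations of the originals that preserve every $t$-class.
\end{claim}

\noindent\emph{Proof of Claim~\ref{claim:orbit}:}
Fix $W$ and $Z$. Two values of $E$ that produce the given $V_t$ have the same multiset of labels in each $t$-class, so they lie in one orbit.

Conversely, let $E$ produce $V_t$, and obtain $E'$ by permuting labels within $t$-classes. We show by induction that $E$ and $E'$ produce the same $V_i$ for each $i\le t$. This is clear for $i=0$. If it holds for some $i<t$, then by Claim~\ref{claim:functions}, each string $y_u^{i+1}$ is the same in the two executions. These strings are constant on $t$-classes, so the permutation does not change $V_{i+1}$.

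Finally, all members of the orbit have equal probability, and $E$ is independent of $(W,Z)$.
\emph{End of proof of Claim~\ref{claim:orbit}.}

\medskip
Given $(W,Z,V_t)$, the set of originals that fire at time $t$ is fixed. By Claim~\ref{claim:orbit}, $V_{t+1}$ then arises by splitting the labels of each surviving $t$-class at random, uniformly, into a firing part and a silent part. The sizes of the parts are given by $K_{t+1}$. So the conditional law of $V_{t+1}$ depends only on $(V_t,K_{t+1})$, and
\[
I(W;V_{t+1}\mid Z,V_t)=I(W;K_{t+1}\mid Z,V_t)\le H(K_{t+1}\mid K_t).
\]
Now $W$ is independent of $(Z,V_0)$, and $K_0$ is constant. Summing over $t<T$ gives $I(W;Z,V_T)\le H(K_T)$.

The number of multisets of $N_{\gamma,j}$ strings of length $j$ is at most $2^{jN_{\gamma,j}}$, and also at most $(N+1)^{2^j}$. Hence $H(K_T)\le\Phi(F)$. By Claim~\ref{claim:functions}, the configuration at time $T$ is a function of $(Z,V_T)$, and the lemma follows.
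\end{proof}

\begin{lemma}
\label{lem:count}
In both settings of Theorem~\ref{thm:lower}, $\mathbb{E}\,\Phi(F)\le\Gamma$.
\end{lemma}

\begin{proof}
With lifespan $\tau$, all lifetimes are at most $\tau$, and we sum the second terms of the minima.

For random failures, consider a type with $N_\gamma\ge1$ positions, and put $J=\lceil\alpha\log N_\gamma\rceil$. Then $2^J\le2N_\gamma^\alpha$. Also $N_\gamma p^J\le N_\gamma^\alpha$, because $1-\alpha\log(1/p)=\alpha$. The terms with $j\le J$ contribute at most $4N_\gamma^\alpha\log(N+1)$. Lifetimes are geometric, so the expected contribution of the remaining terms is at most
\[
\mathbb{E}\sum_{j>J}jN_{\gamma,j}=N_\gamma p^J(J+1/q)\le N_\gamma^\alpha\bigl(2\log(N+1)+1/q\bigr).
\]
Finally, $\sum_\gamma N_\gamma^\alpha\le G^{1-\alpha}N^\alpha$ by concavity.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
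Let $\xi$ be uniform in $\{0,1\}^L$. Suppose that each bit $\xi_i$ can be guessed from the configuration at time $T$ with probability at least $2/3$. We show that $L\le50\Gamma$, which covers retention.

Let $Y$ be the configuration at time $T$ if no original is present then, and $Y=\bot$ otherwise. With lifespan $\tau$, $Y$ is never $\bot$. With random failures, $\Pr[Y=\bot]\le Np^T\le1/12$. So each $\xi_i$ can be guessed from $Y$ with error at most $5/12$. By Fano's inequality, $I(\xi_i;Y)\ge1-h(5/12)\ge1/50$, where $h$ is the binary entropy function. The bits of $\xi$ are independent of each other and of $F$, so Lemmas~\ref{lem:bottleneck} and~\ref{lem:count} give
\[
L/50\le I(\xi;Y)\le I(\xi;Y\mid F)\le\mathbb{E}\,\Phi(F)\le\Gamma.
\]

For recognition, fix one hierarchy and choose $L=\lfloor n/(2k)\rfloor$ disjoint pairs $(c_i,c_i')$ of level $1$ concepts. Let $B^{(i)}$ be the set of children of $c_i$. Given $\xi$, form a new hierarchy by exchanging the children of $c_i$ and $c_i'$ whenever $\xi_i=1$. If $\xi_i=0$ then $c_i\in supp_{r_2}(B^{(i)})$, and if $\xi_i=1$ then $c_i\notin supp_{r_1}(B^{(i)})$. So we can guess $\xi_i$ by continuing the execution from time $T$ with input $B^{(i)}$, and observing $reps(c_i)$ at time $T'$.
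\end{proof}

\subsection{Feed-forward networks}

Call a design \emph{feed-forward} if its types are layers $0,\ldots,G-1$, and each neuron ignores all edges except those from the preceding layer.

\begin{theorem}
\label{thm:ff}
Under random failures, no feed-forward design $(r_1,r_2)$-recognizes hierarchies after a time $T\ge G\lceil\ln(12N)/q\rceil$.
\end{theorem}

\begin{proof}
Take $G$ consecutive phases of length $\lceil\ln(12N)/q\rceil$, numbered from $0$. With probability at least $11/12$, for every $i$, every position of layer $i$ fails during phase $i$.

Run the design from two initial configurations, with the same inputs and the same random choices. On the event above, induction on $i$ shows that layers $0,\ldots,i$ agree in the two executions from the end of phase $i$ onward. This is because each neuron in layer $i$, with its incoming edges, was created after the lower layers came to agree. So the probabilities of any firing event after time $T$ differ by at most $1/12$. For two hierarchies that differ by one exchange as in the previous proof, Definition~\ref{def:recog} requires a difference of at least $1/3$.
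\end{proof}

\section{A Self-Repairing Representation}
\label{sec:repair}

We now give a design with one type that maintains an abstract network. A new neuron picks a random node as its \emph{role} and repeatedly fires the name of that node. By pruning edges from neurons that fire differently, it finds its peers. During replay, older peers then show it which of its other edges to keep.

\subsection{Parameters}

A \emph{frame} consists of:
\begin{itemize}
\item A node set $X\subseteq\{0,1\}^a$, where $a\ge1$, with designated inputs. We write $R=|X|$.
\item For each $x\in X$, a set $\free(x)\subseteq\{1,\ldots,a\}$. A node $y$ is a \emph{candidate} for $x$ if $y_j=x_j$ for all $j\notin\free(x)$.
\item Sets $P_1,\ldots,P_s\subseteq X$, called \emph{probes}.
\end{itemize}
An abstract network on $X$ \emph{fits} the frame if two conditions hold for every $x$. First, every member of $\In(x)$ is a candidate for $x$. Second, every other candidate for $x$ lies in some probe that is disjoint from $\In(x)$. The design will depend on the frame, but not on the sets $\In(x)$.

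We also use the following:
\begin{itemize}
\item $p'\in(0,1]$, the probability that an edge exists.
\item Positive integers $g$ and $w$, the numbers of naming steps and work steps in a round.
\item $\sigma=3s+2+w$, and $\rho=g+\sigma$, the length of a round.
\item $b=\lceil a/g\rceil$. We divide $\{1,\ldots,a\}$ into blocks $0,\ldots,b-1$ of size at most $g$.
\item $A=(b+1)\rho$, the age by which a neuron can teach.
\item $k$, a bound on in-degrees, and $\zeta=1/(6k^2)$.
\item $\theta$, the firing threshold. Among the fractions in $[0,1]$ with denominator at most $k$, take the largest one below $r$ and the smallest one that is at least $r$. Then $\theta$ is their midpoint. It differs from each of them by at least $1/(2k^2)$.
\end{itemize}
The choice $g=\lceil\sqrt{a\sigma}\,\rceil$ gives
\begin{equation}
\label{eq:age}
A\le(a/g+2)(g+\sigma)\le a+3\sqrt{a\sigma}+2\sigma+2.
\end{equation}
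So if $\sigma=o(a)$, a neuron can teach almost as soon as it has fired its name once.

\subsection{The representation}

Rounds begin at times $0,\rho,2\rho,\ldots$. A neuron is \emph{mature} if it has been present at the first step of at least $b$ rounds, and a \emph{teacher} if this number is at least $b+1$. The originals count as teachers, and hence as mature, from the start. The $reps$ of $x$ are the mature neurons with role $x$. Besides its role and its count of rounds, which stops at $b+1$, a neuron stores a bit called its \emph{value} and remembers whether it just received a spike.

At birth, a neuron has a uniformly random role and value $0$. Each new edge \emph{exists} with probability $p'$. We ignore the other edges from now on. An edge has a \emph{lateral weight} in $\{0,1\}$, which is $1$ at birth. It also has a \emph{status} in $\{\mathit{new},\mathit{on},\mathit{cut}\}$, which is \emph{new} at birth. A neuron receives a \emph{lateral spike} from each firing source whose edge has lateral weight $1$. It receives a \emph{forward spike} from each firing source whose edge is on.

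In the initial configuration, roles and existence are drawn independently in the same way, and all values are $0$. Edge $(u,v)$ has lateral weight $1$ exactly if $\role(u)=\role(v)$. Call the edge \emph{wanted} if $\role(u)\in\In(\role(v))$. Initially, wanted edges are on and all others are cut. For a hierarchy, this is the arrangement used in~\cite{L24}, with forward edges from $reps$ of children to $reps$ of parents, and lateral edges between peers.

\subsection{The algorithm}

Round $i$ has five parts. Neurons fire only as stated.
\begin{enumerate}
\item \emph{Naming} ($g$ steps). There is one step for each index $j$ in block $i\bmod b$, and any spare steps are idle. Every neuron, even one just born, fires exactly if bit $j$ of its role is $1$. If exactly one endpoint of an edge $(u,v)$ fires, its lateral weight becomes $0$. If in addition $j\notin\free(\role(v))$, the edge is cut.

\item \emph{Replay} (three steps for each probe $P$).
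\begin{enumerate}
\item The mature neurons with roles in $P$ fire.
\item The teachers that received a forward spike in (a) fire.
\item The mature neurons with roles in $P$ fire again. An edge is cut if its source fires now, and its target is mature and received no lateral spike in (b).
\end{enumerate}

\item \emph{Consolidation} (one step). All mature neurons fire. A new edge turns on if both of its endpoints fire.

\item \emph{Hand-over} (one step). The teachers with value $1$ fire. Each mature neuron sets its value to $1$ if it receives a lateral spike, and to $0$ otherwise.

\item \emph{Work} ($w$ steps). A mature neuron whose role is an input fires exactly if that input is presented. Any other mature neuron fires exactly if its value is $1$. Each mature neuron then updates its value. The new value is $1$ exactly if it has some incoming on edge, and at least a fraction $\theta$ of its incoming on edges carry a spike.
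\end{enumerate}
The schedule $t_0,t_1,\ldots$ consists of the work steps. During consecutive work steps, the mature non-input neurons are ordinary threshold neurons whose incoming weights are normalized to sum to $1$.

\subsection{The main theorem}

Call a position \emph{old} at time $t$ if it does not fail at any of the times $t-A+1,\ldots,t$. Any $A$ consecutive nonnegative times include the first steps of $b+1$ rounds, so an old position holds a teacher.

\begin{theorem}
\label{thm:repair}
Suppose that an abstract network fits the frame, and let $\mu>0$. Fix a failure pattern with at least $\mu R/p'$ old positions at every time $t\le T$.
\begin{enumerate}
\item Except with probability $(T+1)NRe^{-\mu}$, the following holds at all times $t\le T$ and for all nodes $x,y$: there is an on edge from a neuron with role $y$ to a neuron with role $x$ exactly if $y\in\In(x)$.
\item If all in-degrees are at most $k$, the design implements the abstract network until time $T$ with error $3(T+1)NR\,e^{-\mu/(108k^4)}$.
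\end{enumerate}
Under random failures with $Np^A\ge2\mu R/p'$, both statements hold with $(T+1)e^{-\mu/4}$ added to the error.
\end{theorem}

\subsection{Survival lemmas}

As in~\cite{L24}, we confine the probabilistic reasoning to survival lemmas. Let $M_t$ be the number of mature neurons at time $t$. We define two properties of an execution, each required for every time $t\le T$, every neuron $v$ present at time $t$, and every node $y$.
\begin{itemize}
\item \emph{Covered:} $v$ has an edge from some teacher with role $y$.
\item \emph{Balanced:} the number of edges to $v$ from mature neurons with role $y$ lies between $(1-\zeta)p'M_t/R$ and $(1+\zeta)p'M_t/R$.
\end{itemize}
Neither property depends on the inputs, so the inputs may be chosen with knowledge of the failures.

\begin{lemma}
\label{lem:survival}
For a fixed failure pattern as in Theorem~\ref{thm:repair}, the execution is covered except with probability $(T+1)NRe^{-\mu}$. It is balanced except with probability $2(T+1)NRe^{-\zeta^2\mu/3}$.
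\end{lemma}

\begin{proof}
The pattern determines which neurons are mature and which are teachers. Fix $t$, $v$, and $y$. Each neuron independently, with probability $p'/R$, has role $y$ and an edge to $v$. So both relevant counts are binomial with mean at least $\mu$. The first is zero with probability at most $e^{-\mu}$. For the second we use the Chernoff bound. A union bound completes the proof.
\end{proof}

\begin{lemma}
\label{lem:old}
Under random failures with $Np^A\ge2\mu R/p'$, there are at least $\mu R/p'$ old positions at all times $t\le T$, except with probability $(T+1)e^{-\mu/4}$.
\end{lemma}

\begin{proof}
At a given time, positions are old independently, each with probability at least $p^A$. By the Chernoff bound, fewer than $Np^A/2$ are old with probability at most $\exp(-Np^A/8)\le e^{-\mu/4}$. Now take a union bound over times.
\end{proof}

\subsection{Proof that the wiring is preserved}

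\begin{lemma}
\label{lem:wiring}
In a covered execution, the following hold at all times through $T$.
\begin{enumerate}
\item Every edge between neurons with the same role has lateral weight $1$, and no wanted edge is cut.
\item Every on edge is wanted and has mature endpoints.
\item Every wanted edge between teachers is on. From the end of Consolidation to the end of the round, every wanted edge between mature neurons is on.
\end{enumerate}
\end{lemma}

\begin{proof}
The statements hold initially. Failures preserve them, since a new edge has lateral weight $1$ and status \emph{new}, a new neuron is not a teacher, and a neuron born after the first step of a round is not mature in that round. We check the parts of a round in order. Note that a mature neuron has been present for the whole of the current round so far.

\emph{Naming.} Neurons with the same role always agree. The endpoints of a wanted edge $(u,v)$ agree at every index outside $\free(\role(v))$, because $\role(u)$ is a candidate. So Part 1 is preserved, and with it the other parts.

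Now consider an edge between mature neurons at the end of Naming. Either it belongs to the initial configuration, or it has been present during $b$ consecutive Naming parts, which test all $a$ indices. In both cases:
\begin{itemize}
\item[$(*)$] Its lateral weight is $1$ only if the two roles are equal. It is cut if the source's role is not a candidate for the target's role.
\end{itemize}
This remains true for the rest of the round.

\emph{Replay.} Consider a probe $P$ and a node $x$. We claim that a teacher with role $x$ fires in (b) exactly if $P\cap\In(x)\ne\emptyset$. If it fires, then the intersection is nonempty by Part 2. Conversely, let $y\in P\cap\In(x)$. At step (a), the teacher has an edge from a teacher with role $y$, by coverage. That edge is on, by Part 3. This proves the claim.

Next, a mature neuron $v$ with role $x$ receives a lateral spike in (b) exactly if $P\cap\In(x)\neq\emptyset$. Indeed, by $(*)$ such a spike can come only from a teacher with role $x$. By coverage and Part 1, at step (b) some such teacher has an edge to $v$ of lateral weight $1$.

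So step (c) cuts no edge into $v$ if $P$ meets $\In(x)$. Otherwise it cuts the edges into $v$ from the mature neurons with roles in $P$, none of which is wanted. Thus Part 1 is preserved. Since the network fits the frame, these cuts and $(*)$ ensure that every unwanted edge between mature neurons is cut by the end of Replay.

\emph{Consolidation.} The uncut edges between mature neurons are now exactly the wanted ones, and after this step they are all on. This gives Parts 2 and 3.

Hand-over and Work change no edges. The teachers of the next round are mature in this round, so Part 3 carries over.
\end{proof}

\subsection{Proof of guaranteed firing and non-firing}

\begin{lemma}
\label{lem:firing}
Suppose that in-degrees are at most $k$ and that the execution is covered and balanced. Then at each time $t_i\le T$, a mature neuron fires exactly if its role is in $S_i$.
\end{lemma}

\begin{proof}
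For inputs this is part of the algorithm. For every other node $x$, we show by induction on $i$ that at time $t_i$, a mature neuron with role $x$ has value $1$ exactly if $x\in S_i$.

First suppose that $t_i$ is the first work step of a round, and that the teachers enter the round with the correct values. By $(*)$, coverage, and Lemma~\ref{lem:wiring}, Hand-over gives each mature neuron the common value of the teachers with its role. This proves the base case, since values start at $0$ and $S_0$ contains only inputs.

It remains to check the value computed at time $t_i$ by a mature neuron $v$ with role $x$. By Lemma~\ref{lem:wiring}, the on edges into $v$ are exactly its edges from mature neurons with roles in $\In(x)$. If $\In(x)$ is empty, the new value is $0$, as required. Otherwise let $f=|\In(x)\cap S_i|/|\In(x)|$. By balance, the fraction of on edges that carry a spike lies between $f\frac{1-\zeta}{1+\zeta}$ and $f\frac{1+\zeta}{1-\zeta}$. So it differs from $f$ by at most
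\[
\frac{2\zeta}{1-\zeta}<\frac1{2k^2}.
\]
By the choice of $\theta$, the new value is $1$ exactly if $f\ge r$, that is, exactly if $x\in S_{i+1}$. If $t_{i+1}$ is in the same round, we are done. Otherwise the teachers of the next round hold these values, and the preceding paragraph applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repair}]
In a covered execution, every role has a teacher at every time through $T$, and that teacher has edges from teachers of every role. So Part 1 follows from Lemmas~\ref{lem:survival} and~\ref{lem:wiring}. Part 2 follows from Lemmas~\ref{lem:survival} and~\ref{lem:firing}, since $\zeta^2/3=1/(108k^4)$. For random failures, condition on the pattern and use Lemma~\ref{lem:old}.
\end{proof}

\section{Recognition and Retention with Few Neurons}
\label{sec:upper}

We apply Theorem~\ref{thm:repair} to three frames. Let $T\ge1$ and $0<\delta\le1/2$. For the first two frames, we fix $k$, $r$, and $p'$, on which the hidden constants may depend. We also fix a set of at most $2n$ nodes, with designated inputs.

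In both frames, we will have $R\le n^{O(1)}$ and $N\le n^{O(1)}\mu$. So the error in Theorem~\ref{thm:repair} is at most $\delta$ if we take $\mu=C\log(nT/\delta)$ for a sufficiently large constant $C$. The probes come from the standard random construction of superimposed codes.

\begin{lemma}
\label{lem:probes}
Suppose that $X$ is colored with $\chi\ge2$ colors, so that the candidates for each node have distinct colors. Then there are $O(k^2\log\chi)$ probes with the following property: every abstract network in which each $\In(x)$ consists of at most $k$ candidates for $x$ fits the frame.
\end{lemma}

\begin{proof}
Form each probe by including each color class independently, with probability $1/(k+1)$. Fix a color and a set of at most $k$ other colors. A probe includes the first and avoids the others with probability at least $1/(e(k+1))$. There are at most $\chi^{k+1}$ such choices. So if $s>e(k+1)^2\ln\chi$, then with positive probability every choice is served by some probe.
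\end{proof}

\subsection{Recognition in one step per level}

\begin{theorem}
\label{thm:realtime}
Under random failures with $q\le1/2$, there is a design with one type and
\[
N=O\bigl(n^{1+O(q)}\log(nT/\delta)\bigr)
\]
that implements every abstract network of in-degree at most $k$ on the given nodes, until time $T$ with error $\delta$. It alternates between $w$ steps of repair and $w$ consecutive scheduled steps, where $\log n<w=O(\log n)$.
\end{theorem}

\begin{proof}
Give the nodes distinct names of length $a=\lceil\log 2n\rceil$, and let every index be free for every node. Give each node its own color. Lemma~\ref{lem:probes} supplies $s=O(\log n)$ probes. Take $g=a$ and $w=g+3s+2$. Then $b=1$ and $A=O(\log n)$. For $q\le1/2$ we have $\log(1/p)\le2q$, so $p^{-A}=n^{O(q)}$. Apply Theorem~\ref{thm:repair} with $N=\lceil2\mu R/(p'p^A)\rceil$.
\end{proof}

Since $w>\ell_{max}$, a complete recognition fits between two pauses. For $q\le1/\log n$, the design uses $O(\log(nT/\delta))$ neurons per concept. For polynomial $T/\delta$, it uses polylogarithmically many whenever $q=O(\log\log n/\log n)$. By Corollary~\ref{cor:lower}, this range of $q$ cannot be enlarged.

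\subsection{Recognition with the optimal exponent}

In the preceding frame, Replay takes longer than Naming, which loses a constant factor in the exponent. We remove this loss by routing the edges through relay nodes, so that every node has few candidates.

\begin{theorem}
\label{thm:optimal}
In each of the following settings, there is a design with one type that implements every abstract network of in-degree and out-degree at most $k$ on the given nodes, until time $T$ with error $\delta$. Scheduled steps are $O(\log^2n)$ apart.
\begin{enumerate}
\item Failures are random, $q\in(0,1)$ is fixed, and
\[
N\le n^{1+\log(1/p)}\cdot2^{O(\sqrt{\log n\,\log\log n})}\cdot\log(nT/\delta).
\]
\item Neurons have lifespan $\tau\ge(1+\eta)\log n$, where $\eta>0$ is fixed and $n$ is sufficiently large, and
\[
N=O\bigl(n\log n\cdot\log(nT/\delta)\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=\lceil\log2n\rceil$. After adding isolated nodes, we may take the given node set to be $\{0,1\}^d$.

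\emph{The frame.} Its nodes are the pairs $(\beta,z)$ with $z\in\{0,1\}^d$. The \emph{tag} $\beta$ is either $0$ or a pair $(e,i)$ with $1\le e\le k$ and $1\le i\le2d-1$. We identify $(0,z)$ with the given node $z$, and call the other nodes \emph{relays}. Writing tags in binary gives $a=d+O(\log d)$ and $R=O(n\log n)$.

The tag bits are free for every node. For a relay with tag $(e,i)$, coordinate $\min(i,2d-i)$ of $z$ is also free. Color $(\beta,z)$ by $\beta$ together with the parity of $z$. At most one coordinate of $z$ is free, so the candidates for any node have distinct colors. There are $O(d)$ colors, and Lemma~\ref{lem:probes} supplies $s=O(\log\log n)$ probes.

\emph{The routed network.} Regard the edges of the given network as a bipartite graph from sources to targets. Its degrees are at most $k$, so by K\H{o}nig's theorem it splits into $k$ matchings. Extend matching $e$ to a permutation $\pi^e$ of $\{0,1\}^d$. Let $\pi^e_0,\ldots,\pi^e_{2d-1}$ be its Bene\v{s} routing, as stated in the appendix.

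Give the relay $((e,i),\pi_i^e(z))$ the single in-neighbor $((e,i-1),\pi^e_{i-1}(z))$, where tag $(e,0)$ means $0$. Give $(0,x)$ the in-neighbors $((e,2d-1),x)$, for those $e$ for which matching $e$ has an edge into $x$. Every node has at most $k$ in-neighbors, all of them candidates. So the routed network fits the frame.

A relay repeats its in-neighbor one step later, and each given edge has become a path of length $2d$. By induction, the nodes with tag $0$ that fire at step $2di$ form exactly $S_i$, provided that $B_j$ is presented at step $2dj$ for each $j\le i$. So we take every $2d$-th work step as our schedule.

\emph{The size.} Take $w=1$ and $g=\lceil\sqrt{a\sigma}\,\rceil$. Then $\sigma=O(\log\log n)$, and scheduled steps are $2d\rho=O(\log^2n)$ apart. By~\eqref{eq:age},
\[
A\le\log n+O\bigl(\sqrt{\log n\,\log\log n}\bigr).
\]
For Part 1, apply Theorem~\ref{thm:repair} with $N=\lceil2\mu R/(p'p^A)\rceil$, and note that $p^{-\log n}=n^{\log(1/p)}$.

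For Part 2, at most $A\lceil N/\tau\rceil$ positions fail in any $A$ steps. So at least $N(1-A/\tau)-A$ positions are old. For large $n$, $1-A/\tau$ is bounded below by a positive constant. Hence some $N=O(\mu R)$ satisfies the hypothesis of Theorem~\ref{thm:repair}.
\end{proof}

For example, if $q=1/2$, the necessary and sufficient number of neurons is $n^{2\pm o(1)}$. If $q=1/32$, the exponent is about $1.046$.

\subsection{Retention}

\begin{theorem}
\label{thm:capacity}
Assume random failures with $1/N\le q\le1/2$. Put
\[
\mu=4\ln\frac{2(T+1)N^2}{\delta}
\qquad\text{and}\qquad
\Lambda=2\mu\exp\bigl(15\sqrt{q\log N}+26\bigr).
\]
Then a design with one type and $N$ positions retains $\lfloor N^\alpha/(32\Lambda^2q)\rfloor$ bits until time $T$ with error $\delta$. If $\log(T/\delta)\le N^{o(1)}$, this is $N^{\alpha-o(1)}/q$ bits.
\end{theorem}

\begin{proof}
If $N<4\Lambda$, the stated number of bits is $0$. So assume $N\ge4\Lambda$, and let $a=\lfloor\alpha\log(N/\Lambda)\rfloor$. Since $\alpha\ge1/2$, we have $a\ge1$. Take $X=\{0,1\}^a$ with no inputs, and $p'=1$. Then $R=2^a\ge N^\alpha/(2\Lambda)$.

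Let $s$ be the largest power of two that is at most $\min(R,1/q)$. Make the last $\log s$ indices free for every node. For each of the $s$ settings of these indices, use the nodes with that setting as a probe. Each node has $s$ candidates, one in each probe. So every choice of the sets $\In(x)$ among the candidates fits the frame, and we can encode $Rs$ bits in this choice.

Take $w=1$ and $g=\lceil\sqrt{a\sigma}\,\rceil$. We have $\sigma\le6/q$, $a\le\log N$, and $\ln(1/p)\le2q$. So~\eqref{eq:age} gives
\[
p^{-(A-a)}\le\exp\bigl(15\sqrt{q\log N}+26\bigr)=\frac{\Lambda}{2\mu}.
\]
Also $Rp^{-a}=2^{a/\alpha}\le N/\Lambda$. Together these give $Np^A\ge2\mu R$. By Part 1 of Theorem~\ref{thm:repair}, the sets $\In(x)$ can be read from the configuration at time $T$, except with probability $2(T+1)N^2e^{-\mu/4}=\delta$.

It remains to bound $Rs$. We claim that $1/q\le4N^\alpha$. If $q\le1/\log N$, then $N^{1-\alpha}\le N^{2q}\le4$, so $1/q\le N\le4N^\alpha$. Otherwise $1/q<\log N\le2\sqrt N\le2N^\alpha$. The claim gives $R\ge1/(8\Lambda q)$, and so $s\ge1/(16\Lambda q)$. Hence $Rs\ge N^\alpha/(32\Lambda^2q)$.
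\end{proof}

\section{Learning While Neurons Fail}
\label{sec:learning}

So far, the initial configuration has contained the hierarchy. The design of Theorem~\ref{thm:realtime} can also acquire it from examples. As in~\cite{LM21,L24}, training is bottom-up, and an external signal says which neurons should learn.

We add one Hebbian rule. At a work step the environment may \emph{engage} a node $x$. Every existing edge from a firing neuron to a mature neuron with role $x$ then turns on, whatever its status. The change takes effect after that step's values have been computed.

\begin{theorem}
\label{thm:learning}
Start the design of Theorem~\ref{thm:realtime}, with this rule, in the initial configuration for the network on the concepts that has no edges. For every hierarchy there is a training sequence of at most $2n$ work steps, after which the design implements that hierarchy until time $T$. The total error probability, including failures during training, is at most $\delta$.
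\end{theorem}

\begin{proof}
Assume that the execution is covered and balanced; training does not affect these properties. Suppose that at work step $i$ we engage a non-input node $x$ with $\In(x)=\emptyset$, and that $|S_i|\le k$. We claim that Lemma~\ref{lem:wiring} continues to hold with $\In(x)$ redefined as $S_i$.

The new network fits the frame. The edges that turn on are exactly the newly wanted edges between mature neurons. A newly wanted edge with an immature endpoint has never been cut, because in this frame Naming cuts nothing, and Replay cuts only edges between mature neurons. This proves the claim, and Lemma~\ref{lem:firing} then applies to the new network.

Now take the concepts of levels $\ell\ge1$ in order of level. For a level $\ell$ concept $c$, present $leaves(c)$ at one work step $i$, and nothing at the next $\ell-1$ work steps. For $j<\ell$, the set $S_{i+j}$ consists of the level $j$ descendants of $c$. Engage $c$ at step $i+\ell-1$. This sets $\In(c)=children(c)$ and leaves all values $0$, so training of the next concept can begin at step $i+\ell$. The total number of work steps is at most $\sum_{\ell\ge1}\ell n/k^\ell\le2n$.
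\end{proof}

\section{Conclusions}
\label{sec:conclusions}

\paragraph{Summary:}
For networks whose new edges do not know their sources, we have determined the memory capacity under random replacement with $1/N\le q\le1/2$, up to subpolynomial factors. For fixed $k$ and $q$, we have done the same for the number of neurons needed to keep a concept hierarchy. The governing quantity is the number of neurons that live for about $\log n$ steps.

\paragraph{Discussion:}
In~\cite{L24}, lateral edges make up for missing forward edges. Under continual replacement they have a task that forward edges cannot perform, which is to carry a concept from one generation of $reps$ to the next. The set $reps(c)$ changes completely, many times over, while the abstract network stays the same. The algorithm also respects Lynch's principle of not counting on failures to occur, since Theorem~\ref{thm:repair} needs only a lower bound on the number of old positions. Unlike hers, however, our non-firing guarantee is probabilistic.

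The model is a simplification. Our algorithms use a common clock, reliable spikes, and a stored name in each neuron. They do not withstand an adversary that sees the roles and destroys all the $reps$ of one concept. Also, real neurons live far longer than $\log n$ steps. The case relevant to brains is therefore that of small $q$, where the upper bound on capacity is of order $N/q$, or one bit for each step of each neuron's expected life.

\paragraph{Future work:}
It would be useful to remove the clock and the stored names, and to allow noisy spikes. Our bounds match when the edge probability $p'$ is constant, but the right exponent for polynomially small $p'$ is open. We also do not know whether the optimal exponent can be combined with recognition in one step per level, using a constant number of bits per edge.

\appendix

\section{Standard facts}

\paragraph{Chernoff bounds.}
Let $Y$ be a sum of independent $\{0,1\}$-valued variables, with mean $\nu$. For $0<\zeta\le1$,
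\[
\Pr[\,|Y-\nu|\ge\zeta\nu\,]\le2e^{-\zeta^2\nu/3}
\qquad\text{and}\qquad
\Pr[\,Y\le\nu/2\,]\le e^{-\nu/8}.
\]

\paragraph{Fano's inequality for a bit.}
If a uniform bit $\xi$ can be guessed from $Y$, possibly using independent randomness, with error at most $\epsilon\le1/2$, then $I(\xi;Y)\ge1-h(\epsilon)$.

\paragraph{K\H{o}nig's theorem.}
The edges of a bipartite graph of maximum degree at most $k$ can be partitioned into $k$ matchings.

\paragraph{Bene\v{s} routing~\cite{Benes65}.}
For every permutation $\pi$ of $\{0,1\}^d$, there are permutations $\pi_0,\ldots,\pi_{2d-1}$, with $\pi_0$ the identity and $\pi_{2d-1}=\pi$, such that for all $z$ and $1\le i\le2d-1$, the strings $\pi_{i-1}(z)$ and $\pi_i(z)$ agree outside coordinate $\min(i,2d-i)$.

\end{document}
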